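# A Short Proof of Uniform Recovery for Sparse Additive Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a sparse additive model $f(\mathbf x)=\sum_{l\in S}\phi_l(x_l)$, $\mathbf x\in\mathbb R^d$, $|S|=k$, from point queries. Tyagi, Krause and Gärtner gave an algorithm that identifies $S$ and uniformly approximates every $\phi_l$ with $O(k\log d)$ queries. We give a short proof of their theorem for the unchanged algorithm. It rests on two observations. The finite differences are exact linear measurements of a sparse vector, up to a multiple of the all-ones vector. Also, the not-a-knot spline conditions are zero boundary values for the jumps of the third derivative, so a maximum principle bounds those jumps. The only random matrix result we quote is the restricted isometry property. The stability of $\ell_1$ minimization, which the original proof imports, is proved here.

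## 1 Introduction

Approximating a smooth function of $d$ variables takes, in general, exponentially many samples in $d$. Far fewer suffice for a *sparse additive model* (SPAM),

$$f(x_1,\dots,x_d)=\sum_{l\in S}\phi_l(x_l);\qquad S\subset\{1,\dots,d\},\quad |S|=k\ge1. \tag{1.1}$$

The algorithm of Tyagi, Krause and Gärtner [1] estimates $\nabla f$ along the diagonal by $\ell_1$ minimization, fits a cubic spline to each active coordinate, and integrates. Their main theorem says that this finds $S$ and approximates each $\phi_l$ in the $L^\infty$ norm.

A proof has to overcome two difficulties. The $\ell_1$ program imposes equality constraints on inexact data, so the usual guarantees for noisy compressive sensing do not apply. In addition, the spline must be stable under perturbations of its nodal values, uniformly in the mesh size. This paper treats both by elementary arguments.

**Related work.** For the first difficulty, [1] quotes a theorem of Wojtaszczyk [2] in the form stated in [3]. Theorems of this kind [4, 5] combine restricted isometry with the *quotient property*, which says that every noise vector has a preimage of small $\ell_1$ norm. For sign matrices, that property comes from the geometry of random polytopes [6]. Later proofs use the small-ball method [7], or nets, VC dimension and Talagrand's inequality [8]. For the second difficulty, [1] follows Lucas [9] and Beatson [10]. It inverts the not-a-knot system by row reduction, bounds the error of exact interpolation, and then tracks the noise through three families of spline coefficients. The subsequent papers [11, 12] analyze other algorithms, for models with interactions. We know of no other proof of the theorem of [1].

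We borrow several ideas. Tyagi and Vybíral [12] obtain exact linear measurements of a SPAM from a different set of queries, and (3.2) below is an analogue for the original queries. The recursion (B.2) is due to Hayakawa, Lyons and Oberhauser [13, Proposition 10], who applied it to random polytopes. We prove it by the double counting behind the sampling lemma of Gärtner and Welzl [14]. Proposition 1 uses the block argument of Montgomery-Smith [15]. The passage from a small preimage to stable recovery follows [4, 16]. The spline identities we use are classical (cf. [17]), and applying linear interpolation twice is the device of [9].

**Our contributions.** The simplification has three parts.

1. We show that a small preimage is needed for just one fixed vector. A leave-one-out count supplies it, and this replaces the theorem imported in [1].
2. We bound the spline error in one argument that covers noise and interpolation error together. No matrix is inverted, and no noiseless comparison spline is needed.
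3. We integrate the derivative estimate without loss. Together with the spline bound, this lowers the constants $59$ and $87/64$ of [1] to $2$ and $1/4$.

## 2 Problem statement

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Logarithms are natural. The function $f$ has the form (1.1) and may be queried in $[-(1+r),1+r]^d$ for some $r>0$. As in [1], step sizes are understood to keep all queries in this cube. We set $\phi_l=0$ for $l\notin S$, and for $l\in S$ we make the assumptions of [1].

1. On $[-(1+r),1+r]$, the function $\phi_l$ is $C^5$ and $|\phi_l''|\le B_2$.
2. It is centered: $\int_{-1}^1\phi_l=0$.
3. There is an interval $I_l\subseteq[-1,1]$ of length at least $\delta>0$ on which $|\phi_l'|\ge D>0$.

The task is to find $S$ and to approximate each $\phi_l$ in $L^\infty[-1,1]$.

## 3 The sampling scheme and algorithm

Fix positive integers $m_x$ and $m=m_v$. Let $\mathbf A$ be an $m\times d$ matrix of independent uniform signs, and let $\mathbf v_1,\dots,\mathbf v_m$ be the rows of $\mathbf V=\mathbf A/\sqrt m$. At each point $\xi_i=(i/m_x)\mathbf 1$, $|i|\le m_x$, the scheme forms the vector $\mathbf y_i$ with entries

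$$y_{i,j}=\frac{f(\xi_i+\epsilon\mathbf v_j)-f(\xi_i)}{\epsilon};\qquad j\in[m]. \tag{3.1}$$

Put $\eta=\epsilon/\sqrt m$ and $t=i/m_x$. Every function of a sign $\sigma=\pm1$ is affine in $\sigma$. In particular,

$$\frac{\phi_l(t+\sigma\eta)-\phi_l(t)}{\eta}
=\sigma\underbrace{\frac{\phi_l(t+\eta)-\phi_l(t-\eta)}{2\eta}}_{w_{i,l}}
+\underbrace{\frac{\phi_l(t+\eta)-2\phi_l(t)+\phi_l(t-\eta)}{2\eta}}_{\beta_{i,l}}.$$

By Taylor's theorem, $|w_{i,l}-\phi_l'(t)|$ and $|\beta_{i,l}|$ are at most $\eta B_2/2$. Taking $\sigma=A_{j,l}$ and summing over $l\in S$ gives

$$\sqrt m\,\mathbf y_i=\mathbf A\mathbf w_i+\beta_i\mathbf 1,\qquad
|\beta_i|\le\frac{k\eta B_2}{2},\qquad
\|\mathbf w_i-\nabla f(\xi_i)\|_2\le\frac{k\eta B_2}{2}, \tag{3.2}$$

where $\beta_i=\sum_l\beta_{i,l}$ and $\mathbf w_i$ is supported on $S$.

**The algorithm for learning SPAMs.** The procedure of [1] is as follows. Its spline program (P) is recalled in Section 4.

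> **Algorithm 1** ([1])
>
> 1. Choose $m_x,m_v$ and draw $\mathbf V$.
> 2. Choose $\epsilon>0$ and query $f$ at all points $\xi_i$ and $\xi_i+\epsilon\mathbf v_j$.
> 3. Form the vectors $\mathbf y_i$ by (3.1).
> 4. Let $\widehat{\mathbf x}_i$ minimize $\|\mathbf z\|_1$ subject to $\mathbf V\mathbf z=\mathbf y_i$. Put $\widehat S=\{l:\max_i|\widehat x_{i,l}|>\tau\}$.
> 5. For $l\in\widehat S$, let $\tilde\phi_l'$ solve (P) with nodes $i/m_x$, data $\widehat x_{i,l}$ and parameters $\tau,\gamma$.
> 6. Let $\phi_{\mathrm{est},l}$ be the antiderivative of $\tilde\phi_l'$ with mean zero on $[-1,1]$.

**Theorem 1.** *There are absolute constants $C,C_1,c>0$ with the following property. Suppose that*

$$m_x\ge\max\{1/\delta,2\},\qquad C_1k\log d\le m_v\le\frac{5d}{16},\qquad 0<\epsilon<\frac{D\sqrt{m_v}}{CkB_2},\qquad \tau=\frac{C\epsilon kB_2}{2\sqrt{m_v}}.$$

*Then, with probability at least $1-e^{-cm_v}$, Algorithm 1 returns $\widehat S=S$, and for all $\gamma\ge0$ and $l\in S$,*

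$$\|\phi_{\mathrm{est},l}-\phi_l\|_{L^\infty[-1,1]}\le 2(1+\gamma)\frac{C\epsilon kB_2}{\sqrt{m_v}}+\frac1{4m_x^4}\|\phi_l^{(5)}\|_{L^\infty[-1,1]}. \tag{3.3}$$

This is Theorem 1 of [1] with smaller numerical factors. The statement printed there omits the upper bound on $m_v$ and the condition $m_x\ge2$. Its proof needs both, and neither can be dropped.

* Lemma 1 of [1] assumes $m_v<d/(\log6)^2$. Since $(\log 6)^2>16/5$, our range contains that one. To see that a bound is needed, take $f=x_1^2-1/3$, for which $\mathbf y_0=(\epsilon/m)\mathbf 1$. Step 4 is then infeasible whenever $\mathbf V$ has two opposite rows. For fixed $d$, the probability of this tends to one as $m\to\infty$.
* If $m_x=1$, the two boundary conditions in (P) coincide. The feasible splines are cubic polynomials, and subtracting a multiple of $x^3-x$ shows that the minimizer has degree at most two. So $\phi_l=x^4/4+2x-1/20$, for which $\delta=2$ and $D=1$, is estimated by a cubic. Yet the claimed bound tends to zero with $\epsilon$.

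The proofs are given in the supplementary material.

## 4 Analyzing the algorithm

We treat Steps 1–4, Step 5 and Step 6 in turn.

**Compressive sensing-based recovery stage.** This stage estimates all the gradients to accuracy $\tau$.

**Lemma 1.** *For suitable absolute constants $C,C_1,c$, and for $m_v,\tau$ as in Theorem 1, the following holds with probability at least $1-e^{-cm_v}$. For every $i$, the program in Step 4 is feasible, and each minimizer satisfies $\|\widehat{\mathbf x}_i-\nabla f(\xi_i)\|_2\le\tau$.*

In view of (3.2), the main point is to represent $\mathbf 1$ cheaply by the columns of $\mathbf A$. From now on,

$$s=\frac{m}{\log(d/m)},\qquad T=30\sqrt s.$$

**Lemma 2.** *Let $\log d\le m\le5d/16$. With probability at least $1-e^{-m/10^4}$, there is a vector $\mathbf z$ with $\mathbf A\mathbf z=\mathbf 1$ and $\|\mathbf z\|_1\le T$.*

**Robust estimation via cubic splines.** Let $x_0<\dots<x_n$ be nodes with constant spacing $h$. A cubic spline is a $C^2$ function that is a polynomial of degree at most three between consecutive nodes. Given data $\widehat g_0,\dots,\widehat g_n$, the program of [1] is

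$$(P)\quad\begin{cases}
\text{minimize }\displaystyle\int_{x_0}^{x_n}\mathcal L''(x)^2\,dx\ \text{ over cubic splines }\mathcal L\\[2mm]
\text{subject to }|\mathcal L(x_i)-\widehat g_i|\le\gamma\tau\ \text{ for }0\le i\le n,\\[1mm]
\text{and }\mathcal L'''\text{ continuous at }x_1\text{ and }x_{n-1}.
\end{cases}$$

The last line is the not-a-knot condition. The objective plays no part in the error bound.

**Theorem 2.** *Let $n\ge3$, $\gamma\ge0$ and $g\in C^4[x_0,x_n]$, and suppose that $|\widehat g_i-g(x_i)|\le\tau$ for all $i$. Then (P) has a solution, and every feasible $\mathcal L$ satisfies*

$$\|\mathcal L-g\|_\infty\le4(1+\gamma)\tau+\tfrac14h^4\|g^{(4)}\|_\infty. \tag{4.1}$$

Theorem 2 of [1] has the constants $118/3$ and $29/64$ in place of $4$ and $1/4$.

**The final estimate.** If $\psi\in C^1[-1,1]$ has mean zero, then for $|x|\le 1$,

$$|\psi(x)|=\frac12\left|\int_{-1}^1(\psi(x)-\psi(y))\,dy\right|\le\frac{1+x^2}{2}\,\|\psi'\|_\infty\le\|\psi'\|_\infty. \tag{4.2}$$

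Taking $\psi=\phi_{\mathrm{est},l}-\phi_l$ shows that Step 6 does not increase the error.

## 5 Impact of noise on the algorithm

The same tools cover noisy queries, although this is not needed for Theorem 1. Suppose each query is altered by at most $\kappa$, in a way that may depend on $\mathbf V$. We use the threshold from the proof of [1, Theorem 3].

**Theorem 3.** *There are absolute constants $C,C_1,c>0$ with the following property. Let $m_x,m_v$ satisfy the conditions of Theorem 1, and suppose that*

$$\tau=C\left(\frac{2\kappa\sqrt{m_v}}{\epsilon}+\frac{\epsilon kB_2}{2\sqrt{m_v}}\right)<\frac D2.$$

*Then, with probability at least $1-e^{-cm_v}$, we have $\widehat S=S$, and for all $\gamma\ge0$ and $l\in S$,*

$$\|\phi_{\mathrm{est},l}-\phi_l\|_{L^\infty[-1,1]}\le4(1+\gamma)\tau+\frac1{4m_x^4}\|\phi_l^{(5)}\|_{L^\infty[-1,1]}.$$

Gaussian noise reduces to this case by averaging repeated queries, as in [1].

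## 6 Conclusion

We derived the guarantee of [1] from restricted isometry, a counting argument for one linear program, and a discrete maximum principle. The algorithm and the order of its query complexity are unchanged. We have not tried to optimize $C$, $C_1$ or $c$.

## References

[1] H. Tyagi, A. Krause, and B. Gärtner. Efficient sampling for learning sparse additive models in high dimensions. *Advances in Neural Information Processing Systems 27*, 2014.

[2] P. Wojtaszczyk. $\ell_1$ minimization with noisy data. *SIAM J. Numer. Anal.*, 50(2):458–467, 2012.

[3] M. Fornasier, K. Schnass, and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 12(2):229–262, 2012.

[4] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10:1–13, 2010.

[5] R. DeVore, G. Petrova, and P. Wojtaszczyk. Instance-optimality in probability with an $\ell_1$-minimization decoder. *Appl. Comput. Harmon. Anal.*, 27:275–288, 2009.

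[6] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195:491–523, 2005.

[7] F. Krahmer, C. Kümmerle, and H. Rauhut. A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing. arXiv:1806.04261, 2018.

[8] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

[9] T. Lucas. Error bounds for interpolating cubic splines under various end conditions. *SIAM J. Numer. Anal.*, 11, 1974.

[10] R. Beatson. On the convergence of some cubic spline interpolation schemes. *SIAM J. Numer. Anal.*, 23, 1986.

[11] H. Tyagi, A. Kyrillidis, B. Gärtner, and A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609, 2016.

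[12] H. Tyagi and J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499, 2018.

[13] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[14] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[15] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109:517–522, 1990.

[16] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8):1207–1223, 2006.

[17] J. Ahlberg, E. Nilson, and J. Walsh. *The Theory of Splines and Their Applications*. Academic Press, 1967.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28:253–263, 2008.

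[19] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

---

# Supplementary Material

Section A collects two standard facts about random signs. Section B proves Lemmas 1 and 2. Together, these sections replace the stability theorem that [1] quotes. Sections C, D and E prove Theorems 2, 1 and 3, respectively.

## A Some general results

**Proposition 1.** *Let $\mathbf a$ be uniform on $\{\pm1\}^m$, let $\mathbf u\ne0$, and let $b\in[m]$. Then*

$$\mathbb P\left(|\langle\mathbf a,\mathbf u\rangle|>\tfrac1{15}\sqrt{b/m}\,\|\mathbf u\|_1\right)\ge2(0.16)^b.$$

*Proof.* Split $[m]$ into $b$ blocks $J$ of size at most $2m/b$. The sums $X_J=\sum_{j\in J}a_ju_j$ are independent and symmetric, with $\mathbb EX_J^2=\|\mathbf u_J\|_2^2$ and $\mathbb EX_J^4\le3\|\mathbf u_J\|_2^4$. Apply the Paley–Zygmund inequality $\mathbb P(Z\ge\theta\,\mathbb EZ)\ge(1-\theta)^2(\mathbb EZ)^2/\mathbb EZ^2$ with $Z=X_J^2$ and $\theta=0.01$. By symmetry,

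$$\mathbb P\left(X_J\ge\tfrac1{10}\|\mathbf u_J\|_2\right)\ge0.99^2/6>0.16,$$

and this also holds if $\mathbf u_J=0$. With probability at least $0.16^b$, all these events occur. In that case Cauchy–Schwarz gives

$$\langle\mathbf a,\mathbf u\rangle\ge\tfrac1{10}\sum_J\|\mathbf u_J\|_2\ge\tfrac1{10}\sqrt{b/(2m)}\,\|\mathbf u\|_1>\tfrac1{15}\sqrt{b/m}\,\|\mathbf u\|_1.$$

The negative tail has the same probability. ∎

We quote the restricted isometry property of sign matrices ([18]; see [19, Theorem 9.2]).

**Proposition 2.** *There is an absolute constant $c_1>0$ such that the following holds. If $t\in[d]$ and $t\log(ed/t)\le c_1m$, then with probability at least $1-2e^{-c_1m}$,*

$$\tfrac12\|\mathbf z\|_2\le\|\mathbf V\mathbf z\|_2\le\tfrac32\|\mathbf z\|_2\quad\text{for all }\mathbf z\text{ with at most }t\text{ nonzero entries.}$$

We use it with $t=\lfloor c_0s\rfloor$, where $c_0\in(0,1)$ is a small absolute constant, $c_0s\ge1$ and $m\le 5d/16$. This choice is admissible because $\log(d/m)\ge1$ gives $t\log(ed/t)\le c_0(2+\log(1/c_0))m$.

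Given $\mathbf e\in\mathbb R^d$, sort its entries by decreasing magnitude and cut it into pieces $\mathbf e_0,\mathbf e_1,\dots$ of $t$ entries each, the last possibly shorter. Then $\|\mathbf e_j\|_2\le\|\mathbf e_{j-1}\|_1/\sqrt t$, so $R:=\sum_{j\ge1}\|\mathbf e_j\|_2\le\|\mathbf e\|_1/\sqrt t$. On the event of Proposition 2, therefore,

$$\|\mathbf e\|_2\le2\|\mathbf V\mathbf e_0\|_2+R\le2\|\mathbf V\mathbf e\|_2+4R\le2\|\mathbf V\mathbf e\|_2+\frac{K}{\sqrt s}\|\mathbf e\|_1, \tag{A.1}$$

where $K=4\sqrt{2/c_0}$.

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 2

Let $\mathbf a_1,\dots,\mathbf a_d$ be the columns of $\mathbf A$. For $J\subseteq[d]$, put

$$U_J=\{\mathbf u\in\mathbb R^m:\ \langle\mathbf 1,\mathbf u\rangle=T,\ \ |\langle\mathbf a_l,\mathbf u\rangle|\le1\text{ for all }l\in J\}.$$

Linear programming duality gives

$$\min\{\|\mathbf z\|_1:\mathbf A\mathbf z=\mathbf 1\}=\sup\{\langle\mathbf 1,\mathbf u\rangle:\|\mathbf A^\top\mathbf u\|_\infty\le1\},$$

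where $\min\emptyset=\infty$. If $U_{[d]}$ is empty, then by scaling the supremum is at most $T$. So, writing $q_n=\mathbb P(U_{[n]}\ne\emptyset)$, it suffices to bound $q_d$.

*One column.* Let $b$ be the largest integer with $6.4^b\le2d/m$. Since $d/m\ge3.2$, we have $b\ge1$ and $e^b\le d/m\le e^{4b}$. Hence $b\le\log d\le m$ and $\sqrt{b/m}\ge1/(2\sqrt s)=15/T$. Every $\mathbf u$ with $\langle\mathbf 1,\mathbf u\rangle=T$ has $\|\mathbf u\|_1\ge T$. For each fixed such $\mathbf u$, Proposition 1 gives

$$\mathbb P(|\langle\mathbf a_l,\mathbf u\rangle|>1)\ge p:=2\left(\frac{1.024}{6.4}\right)^b\ge1.024\,\frac md. \tag{B.1}$$

*Leaving one column out.* When $U_J\ne\emptyset$, let $\mathbf u_J$ be its unique point of least Euclidean norm. Fix $n>m$. Call $l\in[n]$ *redundant* if $U_{[n]}\ne\emptyset$ and $\mathbf u_{[n]\setminus\{l\}}=\mathbf u_{[n]}$. We bound the expected number of redundant indices from both sides.

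A point $\mathbf u$ of a polyhedron has least norm exactly when $-\mathbf u$ is a nonnegative combination of outer normals of constraints active at $\mathbf u$. (An equation counts as two inequalities.) By Carathéodory's theorem for cones, $m$ of these normals suffice. Deleting any other constraint leaves the least-norm point unchanged. Thus at least $n-m$ indices are redundant whenever $U_{[n]}\neq\emptyset$.

On the other hand, $l$ can be redundant only if $U_{[n]\setminus\{l\}}\ne\emptyset$ and $|\langle\mathbf a_l,\mathbf u_{[n]\setminus\{l\}}\rangle|\le1$. Since $\mathbf a_l$ is independent of the other columns, (B.1) bounds the probability of this by $(1-p)q_{n-1}$. Therefore

$$(n-m)\,q_n\le n(1-p)\,q_{n-1}. \tag{B.2}$$

For $0.99d\le n\le d$ we have $p-m/n\ge0.01\,m/d$, and so

$$q_n\le\left(1-\frac{p-m/n}{1-m/n}\right)q_{n-1}\le e^{-0.01m/d}\,q_{n-1}.$$

There are at least $0.01d$ such integers $n$. Hence $q_d\le e^{-m/10^4}$. ∎

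### B.2 Proof of Lemma 1

Put $c=\frac12\min\{c_1,10^{-4}\}$, $C_1=\max\{16K^2,2/c\}$ and $C=5+60K$. Then $s\ge m/\log d\ge16K^2k$, and in particular $c_0s\ge1$. Outside an event of probability at most $3e^{-2cm}\le e^{-cm}$, inequality (A.1) holds and the vector $\mathbf z$ of Lemma 2 exists. The rest of the proof is deterministic.

Fix $i$ and drop it from the notation. By (3.2), the vector $\mathbf w+\beta\mathbf z$ is feasible in Step 4. Write a minimizer as $\widehat{\mathbf x}=\mathbf w+\mathbf e$. Then $\mathbf A\mathbf e=\beta\mathbf 1$, so $\|\mathbf V\mathbf e\|_2=|\beta|$. Since $\mathbf w$ is supported on $S$, minimality gives

$$\|\mathbf w\|_1+|\beta|T\ge\|\mathbf w+\mathbf e\|_1\ge\|\mathbf w\|_1+\|\mathbf e\|_1-2\|\mathbf e_S\|_1.$$

Thus $\|\mathbf e\|_1\le|\beta|T+2\sqrt k\,\|\mathbf e\|_2$. Inserting this in (A.1) and using $2K\sqrt{k/s}\le\frac12$, we get

$$\|\mathbf e\|_2\le(2+30K)|\beta|+\tfrac12\|\mathbf e\|_2.$$

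So $\|\mathbf e\|_2\le(C-1)|\beta|$. The two bounds in (3.2) now give $\|\widehat{\mathbf x}-\nabla f(\xi)\|_2\le Ck\eta B_2/2=\tau$. ∎

## C Proof of Theorem 2

Rescale so that $x_i=i$ and $h=1$. Let $\mathcal L$ be feasible, and put

$$E=\mathcal L-g,\qquad\rho=\max_i|E(i)|\le(1+\gamma)\tau,\qquad M=\|g^{(4)}\|_\infty.$$

Write $\Delta^2\psi(i)=\psi(i-1)-2\psi(i)+\psi(i+1)$ and $\Delta^4=\Delta^2\Delta^2$. We use the usual finite difference bounds

$$|\Delta^4g|\le M,\qquad|\Delta^2g''|\le M,\qquad|\Delta^2g-g''|\le M/12.$$

We also use the error bound for linear interpolation: if $\psi\in C^2[i,i+1]$, then on this interval

$$|\psi|\le\max\{|\psi(i)|,|\psi(i+1)|\}+\tfrac18\|\psi''\|_\infty. \tag{C.1}$$

*The jumps.* For $1\le i\le n-1$, the restriction of $\mathcal L$ to $[i-1,i+1]$ is a cubic polynomial plus $J_i(x-i)_+^3$, where $6J_i$ is the jump of $\mathcal L'''$ at $i$. A cubic polynomial $q$ satisfies $\Delta^2q=q''$ and $\Delta^2q''=0$. Hence

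$$\Delta^2\mathcal L(i)=\mathcal L''(i)+J_i,\qquad\Delta^2\mathcal L''(i)=6J_i. \tag{C.2}$$

Applying $\Delta^2$ to the first identity and using the second, we obtain

$$|J_{i-1}+4J_i+J_{i+1}|=|\Delta^4\mathcal L(i)|\le16\rho+M;\qquad2\le i\le n-2.$$

The not-a-knot condition says that $J_1=J_{n-1}=0$. So $\max_i|J_i|$ is either zero or attained at an index in this range. At such an index the left side is at least $2|J_i|$. It follows that

$$\max_i|J_i|\le8\rho+M/2. \tag{C.3}$$

*The error.* At an interior node, (C.2) gives $E''(i)=\Delta^2E(i)+(\Delta^2g-g'')(i)-J_i$. Therefore

$$|E''(i)|\le4\rho+\tfrac1{12}M+|J_i|\le12\rho+\tfrac7{12}M.$$

Since $J_1=0$, we also have $|E''(1)|\le4\rho+M/12$ and $|\Delta^2E''(1)|=|\Delta^2g''(1)|\le M$. Thus

$$|E''(0)|\le2|E''(1)|+|E''(2)|+M\le20\rho+\tfrac74M,$$

and the same bound holds at $n$. On each mesh interval $|E^{(4)}|\le M$. Applying (C.1) there, first to $E''$ and then to $E$, yields

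$$\|E\|_\infty\le\rho+\tfrac18\left(20\rho+\tfrac74M+\tfrac18M\right)\le4\rho+\tfrac14M. \tag{C.4}$$

Undoing the scaling gives (4.1).

*Existence.* The not-a-knot splines form a space of dimension $4+(n-3)=n+1$. The derivation of (C.4) applies to each of them. With $g=0$, it shows that evaluation at the nodes is injective, and hence bijective. The feasible set of (P) is therefore a linear image of a nonempty compact box, so the minimum is attained. ∎

## D Proof of Theorem 1

On the event of Lemma 1, we have $|\widehat x_{i,l}-\phi_l'(i/m_x)|\le\tau$ for all $i$ and $l$. The condition on $\epsilon$ says that $\tau<D/2$.

If $l\notin S$, then $|\widehat x_{i,l}|\le\tau$ for every $i$. If $l\in S$, the closure of $I_l$ contains a node $i/m_x$, because $1/m_x\le\delta$. At that node $|\widehat x_{i,l}|\ge D-\tau>\tau$. Hence $\widehat S=S$.

For $l\in S$, apply (4.2) and then Theorem 2 with $g=\phi_l'$, $h=1/m_x$ and $n=2m_x\ge4$. With all norms taken on $[-1,1]$,

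$$\|\phi_{\mathrm{est},l}-\phi_l\|_\infty\le\|\tilde\phi_l'-\phi_l'\|_\infty\le4(1+\gamma)\tau+\frac1{4m_x^4}\|\phi_l^{(5)}\|_\infty.$$

Substituting the value of $\tau$ gives (3.3). ∎

## E Proof of Theorem 3

Let $Q=\{\mathbf A\mathbf z:\|\mathbf z\|_1\le T\}$ and $\alpha=10^{-4}/2$. Changing the signs of rows preserves the law of $\mathbf A$. So by Lemma 2, each fixed sign vector lies outside $Q$ with probability at most $e^{-2\alpha m}$. By Markov's inequality, with probability at least $1-e^{-\alpha m}$, the fraction of sign vectors outside $Q$ is at most $e^{-\alpha m}$. Assume that this holds.

Put $b=\lfloor\alpha m/2\rfloor$, which is positive if $C_1$ is large. Then $2(0.16)^b>e^{-\alpha m}$. Let $\mathbf u\ne0$ satisfy $\|\mathbf A^\top\mathbf u\|_\infty\le1$. By Proposition 1, some sign vector $\mathbf a\in Q$ satisfies

$$\tfrac1{15}\sqrt{b/m}\,\|\mathbf u\|_1<|\langle\mathbf a,\mathbf u\rangle|\le T.$$

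Thus $\|\mathbf u\|_1\le C'T$ for an absolute constant $C'$. By duality, every $\boldsymbol\nu\in[-1,1]^m$ equals $\mathbf A\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|_1\le C'T$.

With noisy queries, (3.2) becomes $\sqrt m\,\mathbf y_i=\mathbf A\mathbf w_i+\beta\boldsymbol\nu_i$, where $\beta=k\eta B_2/2+2\kappa/\eta$ and $\boldsymbol\nu_i\in[-1,1]^m$. Section B.2 now applies with $\boldsymbol\nu_i$ in place of $\mathbf 1$, with $C'T$ in place of $T$, and with $\|\mathbf V\mathbf e\|_2\le\beta$. After adjusting the absolute constants, it gives $\|\widehat{\mathbf x}_i-\nabla f(\xi_i)\|_2\le C\beta=\tau$ for all $i$. The argument of Section D completes the proof. ∎
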